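\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\br}{\operatorname{br}}

\title{Zero modes of the random graph: logarithmic supports away from
connectivity $e$, extensive supports at $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adjacency matrix of a random graph with $N$ vertices and fixed average
connectivity $\alpha$ has a kernel of dimension proportional to $N$. We
determine how small the supports of a basis of this kernel, not necessarily
orthogonal, can be made. For $\alpha\ne e$, the largest support in the best
basis is asymptotic in probability to $\xi(\alpha)\log N$, where $\xi$ is an
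analytic function given by an explicit recursion. This includes both
thresholds at which Bauer and Golinelli predicted a localization transition.
At $\alpha=e$, with high probability, every basis contains vectors that are
nonzero on a positive fraction of the graph. The function $\xi$ has an
essential singularity there, $\log\xi\sim C_\pm|\alpha/e-1|^{-1/4}$, with
explicit constants. We also resolve the height of the delta peak at zero energy
exactly by support size. At $\alpha=e$, the part that needs supports larger
than $s$ decays as $\frac{2}{3e}(\pi/\log s)^8$.
\end{abstract}

The random graph $G$ has vertices $1,\dots,N$, and each pair of them is joined
independently with probability $p=\alpha/N$. Its adjacency matrix $H$ is a
simple hopping Hamiltonian for a medium with impurities. Throughout, $\alpha>0$
is fixed as $N\to\infty$, and ``whp'' means with probability tending to one.

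A positive fraction of the eigenvalues of $H$ vanish. Bauer and Golinelli
\cite{BG} gave a formula $z(\alpha)$ for this fraction and derived it for
$\alpha\le e$ by leaf removal \cite{KS,BG2}. They also counted the zero modes
carried by certain finite maximal trees. This count falls short of $z(\alpha)$
exactly between $\alpha_d=1.4215\cdots$ and $\alpha_r=3.1549\cdots$, and they
inferred a delocalization transition at $\alpha_d$ and a relocalization
transition at $\alpha_r$.

The dimension of the kernel is now well understood. Bordenave, Lelarge and
Salez \cite{BLS} proved the formula for all $\alpha$. Glasgow, Kwan, Sah and
Sawhney \cite{GKSS}, following \cite{DGM}, found the exact dimension for
$\alpha\ne e$: it comes from the tree-like dependencies found by leaf removal
and from a few cycles. Salez \cite{S} described the supports of eigenspaces on
the limiting tree. Coste and Salez \cite{CS} showed that $e$ is the threshold
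for extended states at zero, a property of the spectral measure with its atom
removed. The size of the core left by leaf removal at $\alpha=e$ was found in
\cite{BC}. Finitely supported eigenvectors are studied for diluted lattices in
\cite{Bh} and for amenable networks in \cite{V}.

Here we determine the spatial extent of the zero modes themselves. In a highly
degenerate eigenspace one can always form extended linear combinations, so the
question is how localized a basis can be. Call \emph{size} of a vector the
number of its nonzero entries. Let $K_s$ be the span of the zero modes of size
at most $s$, and let $L_N$ be the least $s$ with $K_s=\ker H$. We find that
$L_N\sim\xi(\alpha)\log N$ for $\alpha\neq e$, while $L_N$ is of order $N$ at
$\alpha=e$. In this sense the delocalized phase is the single point $e$, and we
compute the critical behavior around it exactly. The count made in \cite{BG} is
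not contradicted, because a maximal tree can be infinite while its modes are
spanned by small ones. Our results concern supports; we make no claim about
amplitudes, orthogonal bases or transport.

Several tools are borrowed. The min-plus recursion (\ref{mp}) and the matching
attached to it were used by Jaume, Molina, Pastine and Safe \cite{JMPS} to find
a sparsest null basis of a forest. The comparison method near $e$, with its
constant $\pi^2/6$, is modeled on the analysis of Pemantle's min-plus tree by
Auffinger and Cable \cite{AC}. The Markov property of leaf removal goes back to
\cite{KS,AFP}, and the upper bound on $L_N$ uses the main theorem of
\cite{GKSS}.

\bigskip

We first introduce the functions that enter the results. Let $A$ be the
smallest solution of $A=\alpha\exp(-\alpha e^{-A})$ and let $B=\alpha e^{-A}$.
The formula of \cite{BG,BLS} is
\[
 z=-1+(A+B+AB)/\alpha .
\]
For $\alpha\le e$ one has $A=B$ and $Ae^A=\alpha$. For $\alpha>e$ one has
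$B-A=2d>0$, which gives $A,B=d\coth d\mp d$ and
$\log\alpha=d\coth d+\log(d/\sinh d)$. Hence $\epsilon=1-AB$ is positive except
at $\alpha=e$, where $A=B=1$. With $\tau=\alpha/e-1$, we have
$\epsilon\sim|\tau|$ as $\tau\uparrow0$ and $\epsilon\sim d^2/3\sim2\tau$ as
$\tau\downarrow0$.

Define positive numbers $a_1,a_2,\dots$ recursively by
\begin{equation}\label{rec}
 a(x)=\sum_{k\ge1}a_kx^k=\alpha x\exp\Big(-\alpha+\sum_{k\ge1}\nu_kx^k\Big),
 \qquad \nu_k=\alpha\big(e^{-A_{k-1}}-e^{-A_k}\big),
\end{equation}
where $A_k=a_1+\dots+a_k$ and $A_0=0$. Since
$A_{k+1}\le\alpha\exp(-\alpha e^{-A_k})$, all $A_k$ are at most $A$. Setting
$x=1$ then shows that $A_k\uparrow A$. We write $\rho=e^{1/\xi}$ for the radius
of convergence of $a$; this defines $\xi(\alpha)$. Finally, let
\begin{equation}\label{zs}
 z_s=-1+\frac{A_s}{\alpha}+e^{-A_{\lfloor s/2\rfloor}}
      +\sum_{k\le s/2}a_ke^{-A_{s-k}} .
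\end{equation}
Clearly $z_s\to z$ as $s\to\infty$, for every $\alpha$.

\medskip\noindent\textbf{Theorem.}
{\itshape
\begin{enumerate}
\item[\rm(I)] For all fixed $\alpha>0$ and $s\ge1$, $\dim K_s/N\to z_s$ in
probability. As $s\to\infty$,
\begin{align}
 z-z_s&\sim c(\alpha)\,s^{-5/2}e^{-s/\xi},\quad c(\alpha)>0,
   &&\text{if }\alpha\ne e,\label{off}\\
 z-z_s&\sim\frac{2}{3e}\Big(\frac{\pi}{\log s}\Big)^8
   &&\text{if }\alpha=e.\label{crit}
\end{align}
\item[\rm(II)] The function $\xi$ is positive, finite and analytic on
$(0,e)\cup(e,\infty)$. As $\tau\to0^\pm$,
\begin{equation}\label{ess}
 \log\xi\sim C_\pm|\tau|^{-1/4},\qquad
 C_+=\frac{\sqrt\pi\,\Gamma(1/4)^2}{4\cdot6^{1/4}}=3.72\cdots,\qquad
 C_-=\sqrt2\,C_+ .
\end{equation}
\item[\rm(III)] If $\alpha\ne e$, then $L_N/\log N\to\xi(\alpha)$ in
probability.
\item[\rm(IV)] If $\alpha=e$, then for each $\eta>0$ there is $c>0$ such that
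whp $K_{cN}$ has codimension at least $N^{1-\eta}$ in $\ker H$. Every basis of
$\ker H$ then has at least $N^{1-\eta}$ vectors of size greater than $cN$.
\end{enumerate}}

The proofs use the tails
\[
 \delta_k=A-A_k,\qquad n_k=\sum_{j>k}\nu_j=B(e^{\delta_k}-1).
\]
Let $\Pi$ be a Poisson process on $\{1,2,\dots\}$ with intensity $\nu$. Let
$\Sigma$ be the sum of its points and $M$ the largest one. Then (\ref{rec})
reads $a_k=A\,\PP(1+\Sigma=k)$. We use repeatedly Mecke's formula: the expected
sum of a function over the points of a Poisson process is obtained by adding
one point and integrating against the intensity.

\bigskip

We now derive (\ref{zs}). On the directed edges of any finite graph, consider
the equations
\begin{equation}\label{mp}
 X_{u\to v}=1+\sum_{w\sim u,\,w\ne v}Y_{w\to u},\qquad
 Y_{u\to v}=\min_{w\sim u,\,w\ne v}X_{w\to u},
\end{equation}
with values in $\{1,2,\dots,\infty\}$ and $\min\emptyset=\infty$. Monotone
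iteration gives a solution. It is unique, because the truncations $Y\wedge s$
determine $X\wedge(s+1)$ and then $Y\wedge(s+1)$. Define $X_u$ and $Y_u$ by the
same formulas with all neighbors of $u$. Let $D_b$ be the sum of the two
smallest $X_{u\to b}$, or $\infty$ if $b$ has degree less than two. Truncated
at $s+1$, these quantities depend only on the non-backtracking walks of length
at most $2s$ from the vertex.

Let $\cP=\{b:Y_b<\infty\}$. For $b\in\cP$ choose a neighbor $m(b)$ with
$X_{m(b)\to b}=Y_b$. Then
\begin{equation}\label{dec}
 b'\sim m(b),\ b'\ne b\quad\Longrightarrow\quad
 Y_{b'}\le Y_{b'\to m(b)}<Y_b .
\end{equation}
Thus $m$ is injective, and all neighbors of $m(\cP)$ lie in $\cP$. Since
$Y_{b\to v}=Y_b$ for $v\ne m(b)$, we have $Y_b=1+\sum Y_{b'}$, summed over the
$b'$ in (\ref{dec}). By induction on $Y_b$, the vector
$g_b=\one_{m(b)}-\sum g_{b'}$ satisfies $Hg_b=\one_b$ and has size at most
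$Y_b$.

Put $\cG=\{u:X_u\le s\}$ and $\cB=\{b:D_b\le s\}$. We claim that
\begin{equation}\label{dim}
 \dim K_s=|\cG|-|\cB|\qquad\text{if there is no cycle of length at most }2s .
\end{equation}
For $u\sim b$ we have $X_u=X_{u\to b}+Y_{b\to u}\ge D_b$, with equality when
$u=m(b)$. So all neighbors of $\cG$ are in $\cB$, and $m(\cB)\subset\cG$. For
$u\in\cG\setminus m(\cB)$, the vector $\one_u-\sum_{b\sim u}g_b$ is a zero mode
of size at most $X_u$, supported in $\{u\}\cup m(\cB)$. These $|\cG|-|\cB|$
vectors are independent.

Conversely, let $f$ be a zero mode of size at most $s$ with $f(u)\ne0$. Grow a
tree of non-backtracking walks from $u$. At even depth take every continuation.
At odd depth take one continuation to a vertex where $f\ne0$, which exists
because $Hf=0$. If the tree had $s+1$ vertices of even depth, the first $s+1$ in
breadth-first order would be at mutual distance at most $2s$. They would then be
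distinct vertices of the support, which is impossible. So it has at most $s$ of
them, and (\ref{mp}) gives $X_u\le s$ by induction from its leaves. Hence $K_s$
is supported in $\cG$. By (\ref{dec}), the submatrix of $H$ with rows $\cB$ and
columns $m(\cB)$ is triangular with unit diagonal. The rows $\cB$ thus impose
$|\cB|$ independent conditions, and (\ref{dim}) follows.

Whp the random graph has maximum degree at most $\Delta=2\log N/\log\log N$,
and its cycles of length at most $2s$ can be destroyed by deleting at most
$\log N$ edges. Every zero mode splits into zero modes whose supports are
connected by steps of length two. The deletions therefore affect only modes
supported within distance $2s$ of the deleted edges, and they change both sides
of (\ref{dim}) by $o(N)$. The graph converges locally in probability to the
Galton--Watson tree with Poisson$(\alpha)$ offspring. On that tree, (\ref{mp})
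and Poisson thinning give
\[
 \alpha\,\PP(X=k)=a_k,\qquad \alpha\,\PP(Y=k)=\nu_k,
\]
and $D$ is the sum of the two smallest points of a Poisson process of intensity
$(a_k)$. Now $D>s$ if and only if either there is no point up to $s/2$, or there
is a point $k\le s/2$ and no other point up to $s-k$. So $\dim K_s/N$ tends to
$A_s/\alpha-\PP(D\le s)$, which is (\ref{zs}).

We also need a form without cancellations. The number $|\cG|-|\cB|$ counts the
$u\notin m(\cP)$ with $X_u\le s$. A vertex with finite $X_u$ is outside $m(\cP)$
if $Y_{b\to u}<X_{u\to b}$ for all $b\sim u$, and only if the weak inequalities
hold. On the tree, $X_u$ is finite with probability $A/\alpha$, and given this
the $Y_{b\to u}$ form the process $\Pi$. Applying this to $z_{s'}-z_s$ and
letting $s'\to\infty$ gives
\begin{equation}\label{sand}
 \frac A\alpha\,\PP(\Sigma\ge s,\ 2M\le\Sigma)\le z-z_s\le
 \frac A\alpha\,\PP(\Sigma\ge s,\ 2M\le\Sigma+1).
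\end{equation}

\bigskip

Next we take $\alpha\ne e$ and prove (\ref{off}) and the analyticity of $\xi$.
The method is that of P\'olya and Otter for counting trees \cite{FS}. Put
$r_k=\nu_k-Ba_k$. Since $\nu_k=B(e^{\delta_{k-1}}-e^{\delta_k})$, we have
$0<r_k\le n_{k-1}a_k$. Let $T(y)=\sum_{j\ge1}j^{j-1}y^j/j!$ be the tree
function, which solves $T=ye^T$. Then (\ref{rec}) becomes
\[
 Ba(x)=T(y(x)),\qquad y(x)=B\alpha e^{-\alpha}x\exp\sum_kr_kx^k .
\]
All coefficients are nonnegative. So for $x>0$, $a(x)$ is finite if and only if
$y(x)\le1/e$, and then $Ba(x)\le1$. In particular $\rho<\infty$ and
\begin{equation}\label{tail}
 a_k,\ \delta_k\le\rho^{-k}/B .
\end{equation}

In the other direction, for $k\ge1$,
\begin{equation}\label{boot}
 n_k\le B\epsilon^2/4\quad\Longrightarrow\quad
 \xi\le4(1+2\alpha)k/\epsilon^2 .
\end{equation}
To see this, take $\log x=\epsilon^2/(4(1+2\alpha)k)$ and note that
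$y(1)=ABe^{-AB}\le e^{-1-\epsilon^2/2}$. Suppose $B\sum_{j\le l}a_jx^j\le1$, and
define $y_l$ like $y$ but with $r_1,\dots,r_l$ only. Splitting the sum at $k$,
\[
 \log\big(y_l(x)/y(1)\big)\le\log x+\alpha(x^k-1)+n_k/B\le\epsilon^2/2 .
\]
Hence $B\sum_{j\le l+1}a_jx^j\le T(y_l(x))\le1$. Induction on $l$ gives
$x\le\rho$, which is (\ref{boot}).

As $n_k\to0$, we get $\rho>1$. By (\ref{tail}), $r_k=O(\rho^{-2k})$, so $y$ is
analytic for $|x|<\rho^2$. It follows that $y(\rho)=1/e$, that is,
\[
 B\sum_k a_ke^{k/\xi}=1 .
\]
Also $y'(\rho)>0$, and $|y|<1/e$ elsewhere on $|x|\le\rho$ because $r_1>0$. The
two smallest points defining $D$ are $j<k$ with probability $a_j\nu_k/\alpha$,
and both equal $k$ with probability $O(a_k^2)$. Therefore
\[
 \alpha(z_s-z_{s-1})=[x^s]\big(a-\tfrac B2a^2\big)+O(\rho^{-3s/2})
 =B^{-1}[x^s]\big(T-\tfrac12T^2\big)(y(x))+O(\rho^{-3s/2}).
\]
With $v=1-ey$ one has
$T-\frac12T^2=\frac12-v+\frac{2\sqrt2}3v^{3/2}+O(v^2)$. Singularity analysis
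\cite[Ch.~VI]{FS} shows that $z_s-z_{s-1}$ is asymptotic to a positive multiple
of $s^{-5/2}\rho^{-s}$. Summing gives (\ref{off}).

For analyticity, fix $\sqrt\rho<\sigma<\rho$ and work in the Banach algebra of
power series with norm $\sum|h_k|\sigma^k$. For
$\hat\delta=\sum_{k\ge0}\delta_kx^k$, equation (\ref{rec}) says
\[
 \hat\delta=A+Ax\sum_{i\ge1}\frac{(x-1)^{i-1}}{i!}
 \Big(\sum_{k\ge0}B(e^{\delta_k}-1)x^k\Big)^i .
\]
This has a unique formal solution, and its right side is analytic in
$(\alpha,\hat\delta)$. Its differential in $\hat\delta$ is
$h\mapsto Ba(x)\sum e^{\delta_k}h_kx^k$. This is multiplication by $Ba$, of norm
$Ba(\sigma)<1$, plus a compact operator. It has no nonzero fixed vector, since
it raises the lowest degree. By the Fredholm alternative and the implicit
function theorem, $\hat\delta$ is analytic on a complex neighborhood of
$\alpha$. There
$r_k=B(e^{\delta_{k-1}}-\delta_{k-1}-e^{\delta_k}+\delta_k)=O(\sigma^{-2k})$
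uniformly, so $y$ is jointly analytic in $\alpha$ and $|x|<\sigma^2$. The simple
root $\rho$ of $y=1/e$ is then analytic in $\alpha$.

\bigskip

We turn to the critical region and prove (\ref{crit}) and (\ref{ess}). For real
$x\ge0$ put $n(x)=n_{\lfloor x\rfloor}$, so that
$\log(1+n(x)/B)=A\,\PP(1+\Sigma>x)$. Let $R(x)$ be the probability that the
points of $\Pi$ in $(0,x]$ have sum greater than $x-1$. Since
$\PP(1+\Sigma\le x)=e^{-n(x)}(1-R(x))$, the recursion takes the form
\begin{equation}\label{R}
 R(x)=\Phi(n(x)),\qquad \Phi(t)=1-e^t+A^{-1}e^t\log(1+t/B).
\end{equation}
The coefficients of $t$ and $t^2$ in $\Phi$ are $\frac1{AB}-1$ and
$\frac1{AB}-\frac12-\frac1{2AB^2}$, and that of $t^3$ tends to $\frac16$ as
$\tau\to0$. Hence, as $t\downarrow0$ and $\tau\to0$ jointly, $\Phi\sim\Phi_0$
and $\Phi'\sim\Phi_0'$, where
\[
 \Phi_0(t)=|\tau|t+t^3/6\quad(\tau\le0),\qquad
 \Phi_0(t)=t(t+d)(t+2d)/6\quad(\tau>0).
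\]
In particular $0<t\Phi'\le4\Phi$ for small $t>0$ and $|\tau|$.

Set $\kappa=\sqrt{12}/\pi$ and $k(t)=\min\{k:n_k\le t\}$. The key estimate is as
follows. \emph{For each $\eta\in(0,1)$ there are $t_0\in(0,\frac12)$ and $C$
such that, for all $\alpha$ near $e$ and $0<t<t_0$,}
\begin{equation}\label{J}
 \frac{J(t)}{1+\eta}\le\log k(t)\le\frac{J(t)}{1-\eta}+C\log\frac1t,
 \qquad J(t)=\frac1\kappa\int_t^{t_0}\frac{dv}{\sqrt{\Phi(v)}} .
\end{equation}

We prove it by comparison. Let $\tilde n(x)$ be the mass of $(x,\infty)$ for
another finite intensity on $(0,\infty)$, and define $\tilde\Sigma$ and
$\tilde R$ accordingly. If $\tilde n\le n$ on $[0,x_0]$, with $x_0\geq 1$, and
$\tilde R\ge\Phi(\tilde n)$ beyond $x_0$, then $\tilde n\le n$ everywhere. The
same holds with all three inequalities reversed. Indeed
$\tilde R\ge\Phi(\tilde n)$ means
$\log(1+\tilde n(x)/B)\le A\,\PP(\tilde\Sigma>x-1)$. Coupling the points in
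decreasing order shows that the right side is a monotone function of $\tilde n$
restricted to $[0,x-1]$. So the inequality propagates in steps of length one.

For the lower bound in (\ref{J}), let $\tilde n=t_0$ on $[0,1]$. Beyond $1$,
solve
\[
 \mu(x):=-x\tilde n'(x)=(1+\eta)\kappa\sqrt{\Phi(\tilde n(x))},
\]
keeping $\tilde n=0$ if that value is reached. The function $\mu$ is
nonincreasing. So for $x\ge\Lambda>1$ the intensity on $[x/\Lambda,x]$ dominates
$\mu(x)\,dv/v$. Configurations of exactly two points then give
\[
 \tilde R(x)\ge\frac{\mu^2}2\Lambda^{-\mu}
 \iint_{[1/\Lambda,1]^2}\one_{\{v+w>1\}}\frac{dv\,dw}{vw},\qquad\mu=\mu(x).
\]
The integral tends to $\pi^2/6=2/\kappa^2$ as $\Lambda\to\infty$. Choose
$\Lambda$ large, and then $t_0$ small and below $n(\Lambda)$ for all $\alpha$
near $e$. Then $\tilde R\ge\Phi(\tilde n)$ beyond $\Lambda$, so $\tilde n\le n$.
Integrating the differential equation gives the lower bound.

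For the upper bound, fix a small $\gamma<1/5$. By continuity in $\alpha$ there
is $x_1$ with $n(x_1)\le t_0$ for all $\alpha$ near $e$. Take an atom of mass
$\alpha$ at $x_1$, together with mass $t_0$ spread on $(x_0,\infty)$, where
$x_0>x_1$, according to
\[
 \mu(x):=-x\tilde n'(x)=
 \min\Big\{(1-\eta)\kappa\sqrt{\Phi(\tilde n(x))},\ \gamma\tilde n(x)/2\Big\}.
\]
Then $\tilde n\ge n$ on $[0,x_0]$. Because $t\Phi'\le4\Phi$, the minimum is a
$\gamma$-Lipschitz function of $\tilde n$. Hence
$\mu(x')\le\mu(x)(x/x')^\gamma$ for $x_0\le x'\le x$, and $x\mu(x)^5$ increases.
We can therefore choose $x_0$, uniformly in $\alpha$, so that
$x\mu(x)^5\ge1+\alpha x_1$ for $x>x_0$.

Fix $x>x_0$ and write $\mu=\mu(x)$. By Markov's inequality, one plus the sum of
the points at $x_1$ exceeds $\mu^2x$ with probability at most $\mu^3$. The sum
of the other points up to $x$ is dominated by $xS$, where $S$ is the sum of a
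Poisson process of intensity $\mu v^{-1-\gamma}dv$ on $(0,1]$. By Mecke's
formula,
\[
 \PP(S>1-\mu^2)=\mu\,\EE\int_0^1\one_{\{v+S>1-\mu^2\}}\frac{v^{-\gamma}dv}{v+S}
 \le\Big(1+\frac{3\gamma}{1-\gamma}\Big)\mu\,\EE\log\frac{1+S}{1-\mu^2}.
\]
For the inequality, note that on the interval of integration $1/(v+S)$ varies by
a factor at most $3$, and $v^{-\gamma}-1$ has average at most
$\gamma/(1-\gamma)$. By subadditivity,
\[
 \EE\log(1+S)\le\mu\int_0^1v^{-1-\gamma}\log(1+v)\,dv
 =\mu\big(\pi^2/12+O(\gamma)\big).
\]
So $\tilde R\le(1+\eta)\mu^2/\kappa^2\le\Phi(\tilde n)$ when $\gamma$ and $t_0$
are small. Thus $n\le\tilde n$, and integration completes the proof of
(\ref{J}).

For $\alpha\neq e$, take $t=B\epsilon^2/4$. Then (\ref{tail}) and (\ref{boot})
give $\log\xi=\log k(t)+O(\log\frac1\epsilon)$. Rescale the variable in $J$ by
$\sqrt{6|\tau|}$. Dominated convergence gives
$J(t)\sim\frac\pi{\sqrt2}(6|\tau|)^{-1/4}I_\pm$, with
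\[
 I_-=\int_0^\infty\!\frac{dv}{\sqrt{v+v^3}}=\frac{\Gamma(1/4)^2}{2\sqrt\pi},
 \qquad
 I_+=\int_0^\infty\!\frac{dv}{\sqrt{v(v+1)(v+2)}}
    =\frac{\Gamma(1/4)^2}{2\sqrt{2\pi}} .
\]
Since $\eta$ is arbitrary, this proves (\ref{ess}) and completes (II).

Now let $\alpha=e$. Then $J(t)\sim\pi\sqrt{2/t}$, and (\ref{J}) and (\ref{R})
give
\begin{equation}\label{nk}
 \delta_k\sim n_k\sim\frac{2\pi^2}{\log^2k},\qquad
 Q_k:=\PP(M\le k\le\Sigma)=e^{-n_k}R(k)\sim\frac{n_k^3}6 .
\end{equation}
To control ties we show that $a_k=O(1/k)$. Differentiating (\ref{rec}) gives
$ka_{k+1}=\sum_{j\le k}j\nu_ja_{k+1-j}$, where $\nu_j\le(1+n_{j-1})a_j$.
Moreover
\[
 \sum_{j\le k}(1+n_{j-1})a_{k+1-j}
 =e^{\delta_k}(1-\delta_k)+\sum_{i\le k}\nu_i\,\PP(k-i\le\Sigma<k).
\]
The first term is at most $1-\delta_k^2/2$. By Mecke's formula the second is at
most $\EE[\,|\Pi|\,;M\le k\le\Sigma]$, which is
$O(Q_k^{5/6})=O(\delta_k^{5/2})$ by H\"older's inequality. For large $k$ the
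total is below $k/(k+1)$, so $(k+1)a_{k+1}\le\max_{j\le k}ja_j$. Hence $a_k$ and
$\nu_k$ are $O(1/k)=o(Q_k)$.

Singling out the largest point, we get
\[
 \nu_k(Q_k-\nu_k)\le\PP(M=k,\ \Sigma\ge2k)\le\PP(M=k,\ \Sigma\ge2k-1)
 \le\nu_k(Q_k+a_k).
\]
Both bounds are asymptotic to $(n_{k-1}^4-n_k^4)/24$. In (\ref{sand}), sum over
$k>s$ for the lower bound and over $k>s/\log s$ for the upper bound. The event
left out of the upper bound requires $|\Pi|\ge\log s$, so its probability is
$O(1/s)$. Thus $z-z_s\sim n_s^4/(24e)$. With (\ref{nk}) this is (\ref{crit}),
and (I) is proved.

\bigskip

Statement (III) concerns rare configurations, for which local convergence is not
enough. We use the following decoupling estimate instead.

Fix $k$, and let $F$ be a graph on a set $W$ of at most $\log^3N$ vertices.
Condition on $F\subset G$, and let $G'$ be $G$ without the edges of $F$. The
\emph{ball} of $v\in W$ is the union of the walks of length at most $2k+1$ from
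$v$ in $G'$. Call $v$ \emph{clean} if its ball is a tree disjoint from the other
balls. Let $\mathcal E$ be the event that all degrees within the balls are at
most $\Delta$. Assign to each $v$ a function $\psi_v\ge0$ of its ball, taken
from a fixed finite family, with mean $\bar\psi_v\in(0,\infty)$ on the Poisson
tree. Then, for $1\le Q\le N^{o(1)}$ and uniformly in $F$,
\begin{equation}\label{decouple}
 \EE\Big[\one_{\mathcal E}\,Q^{\#\{v\text{ not clean}\}}
 \prod_{v\text{ clean}}\psi_v\Big]\le(1+o(1))\prod_{v\in W}\bar\psi_v .
\end{equation}
If all $\psi_v\le1$, the event that all vertices are clean already contributes
$(1+o(1))\prod\bar\psi_v$.

To prove this, note that on $\mathcal E$ the balls contain $N^{o(1)}$ vertices.
Prescribe the $i$ vertices that are not clean, and explore their balls first.
Each component of their union has a cycle or at least two roots. So at least
$i/2$ edges must lead to vertices already seen, which has probability at most
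$N^{-i/2+o(i)}$. Then explore the other balls in turn. Each is a prescribed tree
with degrees at most $\Delta$, disjoint from $W\setminus\{v\}$ and from the
earlier balls, with at most $1+N^{-1+o(1)}$ times its Poisson probability.
Summing over the choices with $i\ge1$ gives a relative contribution $o(1)$. For
$i=0$ the comparison is two-sided, and a Poisson ball has a degree above
$\Delta$ with probability at most $N^{-2+o(1)}$. This proves both assertions.

\emph{Lower bound on $L_N$.} Call a path $F=v_1b_1v_2\cdots b_{j-1}v_j$ of $G$ a
\emph{chain} if $\mathcal E$ holds, all its vertices are clean, each $b_i$ is
isolated in $G'$, and $X_{v_i}=k$ in $G'$. The subtree realizing $X_{v_i}=k$
carries a zero mode $f_i$ of $G'$ with $f_i(v_i)=1$. Then $\sum(-1)^if_i$ is a
zero mode of $G$. Any zero mode that is nonzero at $v_1$ is nonzero at all
$v_i$. By the tree-growing argument used for (\ref{dim}), it has at least $k$
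nonzero entries in the ball of each $v_i$. So a chain forces $L_N\ge jk$.

Color each edge red independently with probability $1/k$, and let $Z$ count the
chains that are components of the red graph. Apply (\ref{decouple}) with
$\psi_{b_i}=\one_{\{\deg=0\}}$ and $\psi_{v_i}=(1-1/k)^{\deg}\one_{\{X=k\}}$.
Since $X=k$ implies $\deg<k$, we have $\bar\psi_{v_i}\ge a_k/(e\alpha)$. Hence
\[
 \EE Z\ge cN\big(\alpha e^{-\alpha-1}a_k/k^2\big)^j .
\]
Given $\eta\in(0,1)$, the definition of $\xi$ provides $k\geq2$ for which the
bracket exceeds $e^{-(1+\eta)k/\xi}$. With
$j=\lfloor(1-\eta)\xi\log N/k\rfloor$ we get $\EE Z\to\infty$. Distinct red
components are vertex-disjoint. Applying (\ref{decouple}) with $Q=1$ to unions
of two paths therefore gives $\EE Z(Z-1)\le(1+o(1))(\EE Z)^2$. Thus $Z>0$ whp.

\emph{Upper bound on $L_N$.} We first identify a basis. If $b$ and $m(b)$ are
both in $\cP$, then $m(m(b))=b$. Otherwise take a counterexample with $Y_b$
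minimal and put $b'=m(m(b))$. By (\ref{dec}), $Y_{b'}<Y_b$. Also $m(b')\in\cP$,
being a neighbor of $b'\in m(\cP)$, and $m(m(b'))\ne b'$ by injectivity. This
contradicts minimality.

So the pairs $\{b,m(b)\}$ are equal or disjoint. By (\ref{dec}), deleting them
in order of increasing $Y_b$ is a sequence of leaf removals, each deleting a
leaf and its neighbor. The remaining graph $G[U]$ has no leaf, since a leaf $u$
with neighbor $v$ would have $X_{u\to v}<\infty$. A zero mode $f$ of $G[U]$
extends to the zero mode
\begin{equation}\label{ext}
 f-\sum_{b\in\cP}(Hf)(b)\,g_b
\end{equation}
of $G$. An induced cycle of $G[U]$ is \emph{special} if its length is divisible
by $4$ and every second vertex has degree two in $G[U]$. Alternating signs on
these vertices gives a zero mode, and a special cycle that is a whole component
gives two. Theorem~1.7(A) of \cite{GKSS} states that, for $\alpha\ne e$, whp
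$\dim\ker H$ is the number of isolated vertices of $G[U]$ plus the number of its
special cycles, whole components counted twice. We shall see that whp the
special cycles are disjoint. The extensions (\ref{ext}) of all these modes then
form a basis.

For $v\notin\cP$, call a neighbor $b\in\cP$ with $m(b)\ne v$ a \emph{successor},
and draw an arrow from $v$ to $m(b)$. Here $m(b)\notin\cP$, for otherwise
$b\in m(\cP)$ would have all its neighbors in $\cP$. By (\ref{dec}) the arrows
form no directed cycle. Let $\cR(S)$ be the set reachable from $S$, including
$S$. Then $|\cR(m(b))|\le Y_b$, and (\ref{ext}) is supported in
$\cR(\operatorname{supp}f)$.

A \emph{seed} is either a vertex $v\notin\cP$ with at most two neighbors that
are not successors, or the set $\{v_i\}$ of a path $v_1b_1\cdots v_j$ in $G[U]$
whose vertices $v_i$ have degree two there. The support of each of our modes of
$G[U]$ is a seed, and so is the head of each arrow. Fix $1<\sigma<\rho$ and
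$\eta>0$, and put $s=(1+\eta)\log N/\log\sigma$. We show that whp $|\cR|\le s$
for all seeds. If this fails and the degrees are at most $\Delta$, some seed has
\begin{equation}\label{window}
 s<|\cR|\le1+\Delta s .
\end{equation}
Indeed, if a one-vertex seed has $|\cR|>s$, follow arrows as long as this
remains true. Otherwise take the shortest initial piece of an offending path.

Fix $k$, and call $b$ \emph{heavy} if $Y_b>k$ and \emph{light} otherwise. Build
a tree $F$ from a seed as follows. Start with its vertex or path, with the $v_i$
green and the $b_i$ brown. While a green vertex has a heavy successor $b$ not
yet in $F$, attach $b$ to it in brown, and attach $m(b)$ to $b$ in green. The
vertex $m(b)$ is new, by injectivity, acyclicity and $m(b)\notin\cP\cup U$.
Finally attach, without color, the at most two non-successor neighbors of the
seed that are still missing. All brown vertices are heavy, and a neighbor of a
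green vertex outside $F$ is a light successor. For green $v$, let $\omega_v$ be
one plus the sum of $Y_b$ over its light successors. Then
\[
 \#\{\text{green vertices}\}\le|\cR|\le\omega:=\sum_v\omega_v .
\]

We bound $\sigma^\omega$ using (\ref{decouple}), with $Q=\sigma^{1+k\Delta}$.
\begin{itemize}
\item A clean brown vertex has $Y>k$ in its ball. This has probability
$e^{-A_k}$ on the Poisson tree.
\item A clean green vertex receives only values $Y\le k$ from its ball, and
$\omega_v$ is its value $X$ there. The corresponding mean of $\sigma^{X}$ is at
most $a(\sigma)/\alpha$.
\item If moreover it is a leaf $m(b)$ of $F$ outside the seed, then
$\omega_v=Y_b>k$. The mean is then at most $\sum_{i>k}a_i\sigma^i/\alpha$.
\end{itemize}
Uncolored vertices get $\psi=1$. Each attached brown--green pair costs two
labels and two edges, hence a factor $\alpha^2$. Put
\[
 \chi=\alpha e^{-A_k}a(\sigma),\qquad
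 \chi_0=\alpha e^{-A_k}\sum_{i>k}a_i\sigma^i .
\]
The total weight of the branches that can hang from a green vertex by one edge
is at most the least nonnegative solution of $w=\chi_0+\chi(e^w-1)$. As
$k\to\infty$, $\chi\to Ba(\sigma)<1$ and $\chi_0\to0$. So for large $k$ this
solution exists and $\chi e^w<1$. Seeds with $j$ vertices contribute
$O(N(\chi e^w)^j)$. Thus, on the event that all degrees are at most $\Delta$,
the expected sum of $\sigma^\omega$ over trees $F$ with at most $\log^3N$
vertices is $O(N)$. Since $\sigma^s=N^{1+\eta}$, whp no seed satisfies
(\ref{window}).

For a special cycle, replace the uncolored vertices by the one vertex that
closes the path. This costs one label and two edges, which removes the factor
$N$. The expected sum of $\sigma^\omega$ is then $O(1)$. So whp all special
cycles have length at most $\log\log N$, and whp cycles this short are
vertex-disjoint in $G$. Hence $L_N\le s$ whp. Letting $\sigma\uparrow\rho$ and
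$\eta\downarrow0$ proves (III).

\bigskip

It remains to prove (IV), so let $\alpha=e$. We run leaf removal for a long time
and find zero modes that are still present. We then go back in time and show
that their supports grow faster than the graph does.

We may work with the multigraph that has a Poisson number of edges of mean
$p/(1-p)$ on each pair, and half that mean for loops. It is simple with
probability bounded below, and is then distributed as $G$. Whp its degrees are
at most $\Delta$, which we assume. Let $G_0$ be this graph without its isolated
vertices. Obtain $G_{t+1}$ from $G_t$ by deleting all leaves and their
neighbors, and then all isolated vertices. For a simple graph, restriction maps
$\ker H$ onto the kernel of $G_t$. Indeed a zero mode vanishes at the neighbor
of a leaf, and the equation at that neighbor can always be solved for the value
at the leaf.

Let $U_t$ be the set of vertices of degree at least two in $G_t$. The first $t$
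rounds are unchanged if we replace $G_t$ by a multigraph with the same leaves
and the same $U_t$. They are also unchanged if we move, within $U_t$, the
endpoint of an edge from $U_t$ to a deleted vertex. So, given these sets, the
number of edges of $G_t$ and all other data, two facts hold:
\begin{itemize}
\item[(a)] The degrees in $U_t$ are independent Poisson variables conditioned to
be at least two and to have the right sum. The half-edges are matched uniformly.
\item[(b)] The endpoints in $U_t$ of the edges to deleted vertices are
independent and uniform, and independent of $G_t$.
\end{itemize}

\emph{The trajectory.} Fix a small $\theta>0$. Let $Nh$ be the total degree of
$G_t$, and let $q$ be the fraction of it carried by leaves. Define $\beta$ and
$\lambda$ by
\[
 |U_t|=N\beta\big(1-(1+\lambda)e^{-\lambda}\big),\qquad
 h(1-q)=\beta\lambda(1-e^{-\lambda}).
\]
Write $\simeq$ for equality up to $O(N^{-1/3+C\theta})$, with $C$ an absolute
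constant. Suppose that $cN^{-\theta}\le\lambda\le3$, and that $\beta$,
$\bar\alpha=\lambda^2/h$ and
$\varphi=\beta\lambda(e^{-\lambda q}-e^{-\lambda})/h$ lie between positive
constants.

With Poisson parameter $\lambda$, the sum in (a) is conditioned to equal its
mean. By the local limit theorem this has probability at least $1/N$. So, by
Chernoff's bound, the number of vertices of each degree $j\ge2$ is
$N\beta e^{-\lambda}\lambda^j/j!+O(N^{0.6})$. The far end of a half-edge is a
leaf with probability $\simeq q$. It is a non-leaf with no other leaf neighbor
with probability $\simeq\varphi$. A vertex of $U_t$ has degree $j\ge2$ after the
round exactly when it has no neighbor of the first kind and $j$ of the second.
The counts after one round change by $N^{o(1)}$ when two edges of the matching
are switched. By the switching form of Azuma's inequality \cite{W}, they are
within $N^{0.6}$ of their means. These estimates fail with probability smaller
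than any power of $N$. Poisson thinning gives the new parameters
\begin{equation}\label{round}
 \beta'\simeq\beta e^{-\lambda q},\qquad\lambda'\simeq\lambda\varphi,\qquad
 h'\simeq h\varphi^2 .
\end{equation}
Recovering the parameters from the counts costs only a power of $1/\lambda$,
because the truncated Poisson mean has derivative bounded below. In the same
way, the number of edges from $U_{t+1}$ to the vertices just deleted, divided by
$|U_{t+1}|$, is $\simeq\lambda(1-q-\varphi)$.

Without errors, (\ref{round}) preserves $\bar\alpha$ and
$\lambda-\bar\alpha\beta-\log\beta$. This follows from
$\lambda(1-q)=\bar\alpha\beta(1-e^{-\lambda})$ and
$\lambda'=\bar\alpha\beta(e^{-\lambda q}-e^{-\lambda})$. These two invariants
start at $\simeq e$ and $\simeq0$. Putting $e\beta=1+u$, we obtain
\[
 \lambda\simeq u+\log(1+u),\quad
 \lambda q\simeq\log(1+u)-1+e^{-u},\quad
 1+u'\simeq\exp(1-e^{-u}),\quad
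 \lambda(1-q-\varphi)\simeq u-u' .
\]
The function $\log(1+u)-1+e^{-u}$ is positive for $u>0$ and asymptotic to
$u^3/6$ at zero. So $u-u'\asymp u^3$, and $u=u_t$ falls from about $e-1$ to
$N^{-\theta}$ in $t_*=O(N^{2\theta})$ rounds. The errors in the invariants only
add from round to round. For small $\theta$ they remain negligible, and the
assumptions above hold by induction up to $t_*$.

Let $E_t$ and $\ell_t$ be the numbers of edges and leaves of $G_t$, and let
$d_v$ denote its degrees. We have shown that whp, for all $t\le t_*$,
\begin{equation}\label{traj}
 E_t\asymp|U_t|\asymp Nu_t^2,\qquad\ell_t\asymp Nu_t^4,\qquad
 \sum_{v:\,d_v\ge3}2^{d_v}=O(Nu_t^3),
\end{equation}
with absolute constants. Applying (b) and Chernoff's bound to each round, we
also have whp, for all $t<t'\le t_*$,
\begin{equation}\label{att}
 \#\{\text{edges of $G_t$ from $U_{t'}$ to vertices outside }G_{t'}\}
 \sim(u_t-u_{t'})|U_{t'}| .
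\end{equation}

\emph{Small supports branch little.} Call a connected subgraph $F$ of $G_t$ with
$|F|\geq1$ edges \emph{closed} if each of its vertices of degree one is a leaf
of $G_t$. Put $\br F=\sum_v(\deg_Fv-2)_+$. By connectedness, $F$ has
$l\le\br F+2$ leaves. Fix $\Lambda>1$, and drop the index $t$ on $u$, $E$ and
$\ell$. We claim that whp, for all $t\le t_*$ with $u\le1/\Lambda$,
\begin{equation}\label{exp}
 \sum_{F\text{ closed},\ |F|=k}\Lambda^{\br F}\le e^{C_0uk}
 \qquad\text{whenever}\quad\frac{\log N}u\le k\le\frac E{2\Lambda^2},
\end{equation}
where $C_0$ does not depend on $\Lambda$.

Condition on the degrees and set $w^2=k/(E-k)$, so that $\Lambda w\le1$. A given
set of $2k$ half-edges is matched within itself with probability
\[
 \binom Ek\Big/\binom{2E}{2k}\le\binom Ek^{-1}\le(E+1)w^{2k}(1+w^2)^{-E}.
\]
Moreover $\Lambda^{\br F}\le w^{-2}w^{-\br F}(\Lambda w)^l$. We sum
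$w^{2k-\br F}(\Lambda w)^l$ over the choices of half-edges, vertex by vertex. A
vertex of degree two gives $1+w^2$, one of degree $d_v\geq3$ gives at most
$1+2^{d_v}w^2$, and a leaf gives $1+\Lambda w^2$. There are at most $E$ vertices
of degree two. By (\ref{traj}), the expected sum in (\ref{exp}) is therefore at
most
\[
 (E+1)w^{-2}\exp\Big(w^2\sum_{d_v\ge3}2^{d_v}+w^2\Lambda\ell\Big)
 =O(N^2)\,e^{O(uk)} .
\]
Since $uk\ge\log N$, Markov's inequality and a union bound over $t$ and $k$
prove (\ref{exp}).

\emph{Going back in time forces branching.} A \emph{marking} of a closed $F$ is
a set $S$ of its vertices that meets every edge and contains both or neither of
the neighbors of each vertex of degree two in $F$. Cutting $F$ at its other
vertices leaves at most $2\br F+1$ paths or cycles. On each, the marking is
determined by its pattern on one edge. So there are at most $3\cdot9^{\br F}$
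markings.

For $u$ below an absolute constant and $uk\ge\log N$, there are $e^{O(uk)}$
marked closed subgraphs with $k$ edges, and each has $\br F=O(uk)$. For
$k\le E/162$ this is (\ref{exp}) with $\Lambda=9$. For larger $k$ it follows
from (\ref{traj}), since $F$ is either a cycle component or is determined by its
half-edges at the vertices with $d_v\ne2$. From $k\le2|S\cap U_t|+\br F+l$ we
then get
\begin{equation}\label{third}
 |S\cap U_t|\ge k/3 .
\end{equation}

Now take $t<t'$ with $u_t\ge C_1u_{t'}$, where $C_1\geq2$. Consider a marked
closed subgraph of $G_{t'}$ with $k\ge u_{t'}^{-1}\log N$ edges. By (b) and
(\ref{third}), the number of edges in (\ref{att}) that end in $S$ is binomial
with mean at least $u_tk/7$. It is below $u_tk/14$ with probability at most
$e^{-u_tk/56}$. Fix $C_1$ as a large absolute constant. A union bound over the
$e^{O(u_{t'}k)}$ choices, and over $k,t,t'$, shows that whp this never happens.

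Assume from now on that the graph is simple. Let $f$ be any zero mode that is
nonzero at a vertex $v$ of $G_{t_*}$. Let $F_t$ be the component of $v$ in the
graph formed by the edges of $G_t$ that meet the support of $f$. Since $f$
restricts to a zero mode of $G_t$, the graph $F_t$ is closed and the support
marks it. Also $F_{t'}\subset F_t$ for $t<t'$. Each edge counted in the previous
paragraph lies in $F_t$, and ends at a vertex that already has degree at least
two in $F_{t'}$. Hence $\br F_t\ge u_t|F_{t'}|/14$. On the other hand
(\ref{exp}) gives $\br F_t\le C_0u_t|F_t|/\log\Lambda$, unless
$|F_t|>E_t/(2\Lambda^2)$. Therefore
\begin{equation}\label{grow}
 |F_t|\ge\min\Big\{\frac{E_t}{2\Lambda^2},\
 \frac{\log\Lambda}{14C_0}\,|F_{t'}|\Big\}
 \qquad\text{if }C_1u_{t'}\le u_t\le\frac1\Lambda
 \text{ and }u_{t'}|F_{t'}|\ge\log N .
\end{equation}

\emph{Conclusion.} Let $k\sim N^{2\theta/3}$ be even, so that $ku_{t_*}\to0$. By
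(a) and (\ref{traj}), the expected number of components of $G_{t_*}$ that are
paths with $k$ edges, given the degrees, is of order
$\ell_{t_*}^2/E_{t_*}\asymp N^{1-6\theta}$. A switching changes this number by
at most two, so whp it is at least $N^{1-7\theta}$. Each such path carries a
zero mode that is nonzero at its ends. Choose one end $v$ of each. The linear
forms $f\mapsto f(v)$ are then independent on $\ker H$.

If $f(v)\ne0$, then $F_{t_*}$ is the whole path. So $u_t|F_t|\ge\log N$ whenever
$u_t\ge N^{-\theta/2}$. Starting from that level, go back in time in steps that
multiply $u$ by a factor between $C_1$ and $2C_1$, until
$1/(2C_1\Lambda)\le u\le1/\Lambda$. There are at least $c_1\theta\log N$ steps,
and each multiplies $E_t$ by a bounded factor. By (\ref{grow}), each step either
multiplies $|F_t|/E_t$ by at least $c_2\log\Lambda$ or ends with
$|F_t|/E_t\ge1/(2\Lambda^2)$. Here $c_1,c_2>0$ are absolute. Choose $\Lambda$
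with $(c_2\log\Lambda)^{c_1\theta}\ge e^2$. The ratio starts above $N^{-2}$, so
it reaches $1/(2\Lambda^2)$ and stays at least that large. At the last step
$E_t$ is of order $N/\Lambda^2$. By (\ref{third}), $f$ has size greater than
$cN$, with $c=c(\theta)>0$. All our linear forms thus vanish on $K_{cN}$. Taking
$7\theta\le\eta$ proves (IV).

\bigskip

To summarize, the delta peak at zero energy can be resolved exactly by support
size, and away from $e$ a single scale $\xi$ governs both the tail of the sizes
and the largest one. This scale is analytic at the percolation threshold
$\alpha=1$ and at $\alpha_d$ and $\alpha_r$. It diverges only at $e$, faster
than any power, and there modes of extensive support cannot be avoided. Formula
(\ref{crit}) suggests that their number is of order $N/\log^8N$; we have proved
only the lower bound in (IV). The corresponding questions for orthonormal bases
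remain open.

\end{document}
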